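\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Ad}{\mathbf{Ad}}
\newcommand{\ad}{\mathbf{ad}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\SE}{\mathrm{SE}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fsl}{\mathfrak{sl}}
\newcommand{\fso}{\mathfrak{so}}
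\newcommand{\fsp}{\mathfrak{sp}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Geometric Conditions for Sensorless Tracking and Disturbance Rejection on Matrix Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when a fully actuated Euler-Poincar\'e system can follow a bounded trajectory under unknown bounded disturbances without measuring anything. The input depends on time alone and is not limited in size. The inertia and actuator efficiencies are constant, the initial configuration is known, and a bound on the disturbances and the initial velocity is given. For a known model on any connected matrix Lie group, we prove that the configuration error and the disturbance-to-configuration gain can both be made arbitrarily small, for all time, if and only if the identity matrix belongs to a subspace computed from the inertia and the structure constants. For compact families of unknown models we give a sufficient condition and an obstruction. In particular, one torque signal makes all bodies in any compact set of asymmetric rigid bodies track a given attitude trajectory to a given accuracy, despite the disturbances and an unknown common loss of actuator efficiency. Unequal unknown losses are tolerated when the actuators lie along the principal axes, but not when the inertia ranges over an open set. We also treat ellipsoidal vehicles with three distinct effective masses on $\SE(3)$.
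\end{abstract}

\begin{IEEEkeywords}
Matrix Lie Group, Disturbance Decoupling, Fault-Tolerant Control, Ensemble Control, Holonomy
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{U}{ncertainty} is the usual reason for closing a control loop. A point mass that is pushed by an unknown force drifts away from its planned path, and no input computed in advance can reduce that drift. Accordingly, controllers for uncertain mechanical systems measure the motion and then either dominate the unknown terms or learn them.

Chhabra and Abdollahi \cite{source} formulate this problem for Euler-Poincar\'e systems on a general matrix Lie group, with unknown inertia, unknown loss of actuator efficiency, and unknown bounded forces. They propose a neural network feedback, and argue that the group structure itself contributes to robustness and fault tolerance. Their estimates, however, come from feedback and apply equally to the group $\R^n$. This leaves open how much robustness the geometry can provide, and which uncertainties really call for measurement and learning.

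This paper addresses these questions by removing the sensors altogether. The mechanism is the following. When a body is moved quickly along a path, its unknown residual velocity is transported by the linearized gyroscopic term. Around a closed path, this transport is in general a nontrivial linear map. For an asymmetric rigid body, every map of determinant one can be approximated using paths of arbitrarily small diameter. The residual velocity can thus be turned without being known, and its effect on the configuration can be averaged out. The contributions are:
\begin{enumerate}
\item For a known model on any connected matrix Lie group, a finite linear-algebra test that is necessary and sufficient for open-loop tracking with arbitrarily small error and disturbance gain (Theorem \ref{thm:known}). Almost every inertia on a simple Lie group passes it.
\item For compact families of unknown inertias and faults, a sufficient condition for one input to serve the whole family (Theorem \ref{thm:family}), and an obstruction to the existence of such an input (Theorem \ref{thm:no}).
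\item Explicit answers for vehicles (Theorems \ref{thm:so3} and \ref{thm:se3}). A known rigid body can track attitude trajectories without sensors exactly when its inertia is not spherical. If the inertia ranges over a compact set of asymmetric tensors with nonempty interior, this is possible exactly when the admissible fault matrices are proportional to each other.
\end{enumerate}
Throughout, the system is fully actuated, the initial configuration is known, the reference is bounded, and the initial velocity and unknown forces obey a given but arbitrary bound. Unlike in \cite{source}, the inertia and faults are constant. Only the configuration is tracked. The inputs and velocities are large and oscillatory, and may grow without bound in time. The results therefore describe what is possible in principle, in the manner of controllability theorems.

Section \ref{sec:rel} discusses earlier work, and Section \ref{sec:pre} states the problems. Section \ref{sec:main} constructs the input and proves the general theorems. Section \ref{sec:case} applies them to $\SO(3)$ and $\SE(3)$, and Section \ref{sec:con} lists open questions.

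\section{Related Work}\label{sec:rel}
\subsection{Disturbance Rejection by Feedback}
Geometric tracking laws for fully actuated mechanical systems are developed in \cite{bm,bl}, and \cite{source} adds learning of an unknown model. Funnel control achieves a prescribed accuracy without a model \cite{funnel}. Making the disturbance-to-output gain arbitrarily small is the almost disturbance decoupling problem of Willems \cite{willems}, studied for nonlinear systems in \cite{marino}. All of these designs use measurements.

\subsection{Oscillatory Control of Mechanical Systems}
Vibrational control stabilizes equilibria by open-loop oscillations \cite{bbm}. Averaging \cite{mcb}, kinematic reduction \cite{blynch}, and their higher-order versions \cite{bs1,bs2} allow a known underactuated system to approximate arbitrary curves. Rissel and Tucsnak \cite{rt} obtain weak tracking for general quadratic systems. In these tracking results the model and external forces are given. We borrow the kinematic point of view, and the use of a dither to produce a mean force from a quadratic term (Lemma \ref{lem:real}).

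\subsection{Dynamical Decoupling and Ensemble Control}
Averaging out an unknown term by fast open-loop transformations is the principle of the spin echo \cite{hahn} and of quantum dynamical decoupling \cite{vkl}, from which we take this idea. There, the transformations are applied directly to the state that is to be protected. Here the configuration must stay near the reference at every instant, so they have to arise as holonomy. Moreover, the error dynamics is nonlinear, and its average could escape in finite time.

Steering a continuum of systems with one input is studied for the Bloch equations in \cite{lk,bcr}. Agrachev \textit{et al.} \cite{abs} prove a Rashevsky-Chow theorem for driftless ensembles, of which Lemma \ref{lem:ext} is a version. They also show that the angular momenta of a generic finite set of rigid bodies are controllable by one scalar torque, from known initial states and without disturbances. With three torques, we treat continua of bodies, their attitudes at all times, unknown initial velocities, and arbitrary bounded disturbances. We are not aware of an earlier criterion for open-loop disturbance rejection in Euler-Poincar\'e systems.

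\section{Preliminaries and Problem Statement}\label{sec:pre}
\subsection{Notation}
Let $G$ be a connected closed subgroup of $\mathrm{GL}(N,\R)$ of dimension $n$. Its Lie algebra $\fg$ is identified with $\R^n$ by $v\mapsto v^\wedge$, and $\Ad_g$, $\ad_v$ are the $n\times n$ adjoint matrices. We write $\|\cdot\|$ for Euclidean and operator norms, $e_i$ for the standard basis, $e_{ij}=e_ie_j^T$, and $\1$ for identity matrices. The distance from $\1$ to $g$ in the left-invariant metric defined by $\|\cdot\|$ is $|g|$. Thus
\begin{equation*}
|g^{-1}|=|g|,\quad |gh|\le|g|+|h|,\quad |ghg^{-1}|\le\|\Ad_g\|\,|h|,
\end{equation*}
and $|g|$ is comparable to $\|g-\1\|$ near $\1$. Quadratic maps $q$ are homogeneous, $\nabla q$ is the Jacobian, and an invertible matrix acts by $(\Psi\cdot q)(x)=\Psi q(\Psi^{-1}x)$. The mean of a finitely supported probability distribution is denoted by $\avg$. Such distributions only encode time shares, and all inputs are deterministic.

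\subsection{Uncertain Euler-Poincar\'e Systems without Sensors}
Following \cite{source}, consider
\begin{align}
\dot g&=g\xi^\wedge, & \dot\xi&=Q(\xi)+\bB u+w,\label{eq:sys}\\
Q(\xi)&=\bI^{-1}\ad_\xi^T\bI\xi, & \bB&=\bI^{-1}\bE.\nonumber
\end{align}
The inertia $\bI$ is symmetric positive-definite, and the fault matrix $\bE$ is diagonal with positive entries. The constant pair $\theta=(\bI,\bE)$ lies in a given compact set $\Theta$ of such pairs. We usually suppress the dependence on $\theta$. The signal $w$ is measurable and bounded, and otherwise arbitrary. In particular, it may equal $\mu(g,\xi)+d(t)$ for bounded $\mu$ and $d$. The size of the unknown data is
\[
\sigma\coloneqq\max\{\|\xi(0)\|,\|w\|_\infty\}.
\]
For the inner product $\langle x,y\rangle=x^T\bI y$, we have
\begin{equation}\label{eq:energy}
\langle Q(\xi),x\rangle=\langle\xi,\ad_\xi x\rangle,\qquad\langle Q(\xi),\xi\rangle=0,
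\end{equation}
so solutions exist for all time. A \emph{reference} is a smooth curve $g_d\colon[0,\infty)\to G$ with relatively compact image. We always take $g(0)=g_d(0)$. Knowledge of $g(0)$ cannot be dispensed with, since replacing $g(0)$ by $ag(0)$ replaces $g(t)$ by $ag(t)$.

\begin{problem}[Sensorless Tracking]\label{p1}
Given a reference $g_d$ and $\epsilon,D>0$, find a smooth function of time $u\colon[0,\infty)\to\R^n$ such that $|g_d(t)^{-1}g(t)|\le\epsilon$ for all $t\ge0$, all $\theta\in\Theta$, and all data with $\sigma\le D$.
\end{problem}

\begin{problem}[Sensorless Almost Disturbance Decoupling]\label{p2}
For a known model, $\Theta=\{\theta\}$, solve Problem \ref{p1} so that in addition $|g_0(t)^{-1}g(t)|\le\epsilon\sigma$ for all $t\geq0$ and $\sigma\le D$. Here $g_0$ is the response to the same input when $\sigma=0$.
\end{problem}

A problem is \emph{solvable} for $g_d$ if it has a solution for all $\epsilon,D>0$. We use the following standard continuity principle.

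\begin{lemma}\label{lem:weak}
Let $P_k(t,x)$ be polynomial vector fields of degree at most two in $x$, whose coefficients converge weakly in $L^1(0,\tau)$ to those of $P(t,x)$. Suppose $\dot x=P(t,x)$ has a solution on $[0,\tau]$ and $x_k(0)\to x(0)$. Then the solutions of $\dot x_k=P_k(t,x_k)$ exist on $[0,\tau]$ for large $k$ and converge uniformly to $x$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:std}.
\end{proof}

\subsection{Gyroscopic Holonomy}
Fix $\theta$ and put $T_v\coloneqq\nabla Q(v)$, so that $T_vx=T_xv$. Let $\ft$ be the matrix Lie algebra generated by all $T_v$. The curvature
\[
R(v,x)\coloneqq[T_v,T_x]+T_{\ad_vx}
\]
measures the failure of $v\mapsto-T_v$ to be a representation of $\fg$.

\begin{definition}\label{def:M}
The \emph{holonomy algebra} $\fh$ is the smallest subspace of $\R^{n\times n}$ that contains all $R(v,x)$ and is invariant under all $[T_v,\cdot\,]$. The \emph{decoupling space} $\cM$ is the smallest subspace that contains $\fh$ and is invariant under all operators
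\[
\cD_vX\coloneqq\ad_vX+XT_v.
\]
\end{definition}
Note that $\fh$ is an ideal of $\ft$. Each of the two spaces is found by at most $n^2$ rounds of applying $n$ linear maps and taking spans. For $G=\R^n$, both are zero.

\section{Sensorless Controller}\label{sec:main}
\subsection{Maneuvers and Their Realization}
A \emph{maneuver} is a smooth function $y\colon[0,\tau]\to\R^n$ that vanishes near both ends and has at most one nonzero component at each time. Its \emph{lift} is the solution of
\begin{equation}\label{eq:lift}
\dot\gamma=\gamma(\bB y)^\wedge,\quad\dot\Psi=-\Psi T_{\bB y},\quad(\gamma,\Psi)(0)=(\1,\1).
\end{equation}
We view it as a curve in the Banach algebra of continuous maps $\Theta\to\R^{N\times N}\times\R^{n\times n}$. Concatenating maneuvers multiplies their lifts, and $\lambda y(\lambda t)$ traces the same lift $\lambda$ times faster. The reversed maneuver $-y(\tau-t)$ undoes $y$ exactly, for every $\theta$.

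Let $\fL$ be the closed Lie algebra generated by the $n$ functions $\theta\mapsto((\bB e_i)^\wedge,-T_{\bB e_i})$. A \emph{broken curve} runs successively through $e^{Y_1}\cdots e^{Y_{j-1}}e^{sY_j}$, $s\in[0,1]$, for finitely many $Y_j\in\fL$. The endpoints of broken curves form a group $\cG$. Let $\cG_\rho$ be the set of endpoints of those along which $|\gamma|<\rho$ for all $\theta$. Finally, let $\fk\subset\R^n$ be the Lie subalgebra of all $v$ for which the constant function $v^\wedge$ lies in the closed Lie algebra generated by the functions $\theta\mapsto(\bB e_i)^\wedge$. For a known model, $\fk=\R^n$.

\begin{lemma}\label{lem:ext}
Every broken curve is a limit of lifts, uniformly in time and in $\theta$. For $v\in\fk$, the curve $e^{sv^\wedge}$, $s\in[0,1]$, is such a limit of first components of lifts.
\end{lemma}
\begin{proof}
See Appendix \ref{app:std}.
\end{proof}

To impose the velocity $\bB y$, we must cancel $Q(\bB y)$ without knowing $\theta$.

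\begin{assumption}\label{as:comp}
For each $i$ there are finitely many vectors $z_{i1},z_{i2},\ldots$ and a vector $c_i$, independent of $\theta$, such that
\[
Q(\bB e_i)+\sum\nolimits_jQ(\bB z_{ij})+\bB c_i=0\qquad\forall\theta\in\Theta.
\]
\end{assumption}
For a known model this holds with no $z_{ij}$, because $\bB$ is invertible. Given a maneuver and a frequency $\nu$, we apply
\begin{equation}\label{eq:u}
u=\dot y+\dot z+\sum_iy_i^2c_i,\quad z=\sqrt2\sum_{i,j}y_i\sin(j\nu t)z_{ij}.
\end{equation}

\begin{lemma}\label{lem:real}
Let Assumption \ref{as:comp} hold and $g(0)=\1$. As $\nu\to\infty$, the distance between $(g,\xi-\bB(y+z))$ and the solution of
\begin{equation}\label{eq:virt}
\dot g=g(\bB y+\delta)^\wedge,\qquad\dot\delta=T_{\bB y}\delta+Q(\delta)+w,
\end{equation}
starting at $(\1,\xi(0))$ tends to zero, uniformly in $t\in[0,\tau]$, $\theta\in\Theta$, and $\sigma\le D$. For a known model the two coincide.
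\end{lemma}
\begin{proof}
The pair $(g,\xi-\bB(y+z))$ satisfies \eqref{eq:virt} with $y+z$ in place of $y$, and with the additional force $Q(\bB(y+z))+\sum_iy_i^2\bB c_i$. By Assumption \ref{as:comp}, this force and $z$ tend weakly to zero, and for a known model they vanish. Solutions of \eqref{eq:virt} are global by \eqref{eq:energy}. Along any sequence of data with $\nu\to\infty$, pass to a subsequence on which $\theta$ and $\xi(0)$ converge and $w$ converges weakly. By Lemma \ref{lem:weak}, both curves have the same uniform limit.
\end{proof}

In the variables $h=g\gamma^{-1}$ and $\eta=\Psi\delta$, system \eqref{eq:virt} becomes
\begin{equation}\label{eq:tog}
\dot h=h(M\eta)^\wedge,\qquad\dot\eta=(\Psi\cdot Q)(\eta)+\Psi w,
\end{equation}
where $M=M(\gamma,\Psi)\coloneqq\Ad_\gamma\Psi^{-1}$. The speed of the maneuver does not appear. Hence $\eta$ is slow compared with a fast maneuver, however irregular $w$ may be.

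\subsection{Echoes}
Call a quadratic map $q$ \emph{triangular} if there is a flag $0=J_0\subset\cdots\subset J_r=\R^n$ with $\nabla q(x)J_i\subset J_i$ for all $x$ and $q(J_i)\subset J_{i-1}$. In adapted coordinates, the $i$th block of $\dot\eta=sq(\eta)+f(t)$ is affine in $\eta_i$, with coefficients depending only on $t$ and $\eta_{i+1},\ldots,\eta_r$. Its solutions are therefore global for all $s\in\R$ and integrable $f$.

\begin{definition}
A \emph{$\rho$-echo} is a finitely supported probability distribution on $\cG_\rho$ such that, for every $\theta$, $\avg M=0$ and $\bar q\coloneqq\avg(\Psi\cdot Q)$ is triangular.
\end{definition}

\begin{proposition}\label{prop:step}
Suppose a $\rho$-echo exists. For all $v\in\fk$ and $\tau,D,\epsilon'>0$ there is a maneuver on $[0,\tau]$ such that, for all $t$, $\theta$, and $\sigma\le D$,
\[
|\gamma(t)|\le\rho+\|v\|,\quad|\gamma(\tau)e^{-v^\wedge}|\le\epsilon',\quad|h(t)|\le\epsilon'\sigma.
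\]
\end{proposition}
\begin{proof}
Let the echo have atoms $\ell_j$ with weights $p_j$. For each integer $k\ge2$, Lemma \ref{lem:ext} gives maneuvers $y_{jk}$ whose lifts satisfy $|\gamma|<\rho$ and end within $1/k$ of $\ell_j$. Form a cycle as follows: for each $j$ in turn, execute $y_{jk}$, rest with $y=0$ for a time proportional to $p_j$, and execute the reverse of $y_{jk}$. The lift of the cycle is closed for every $\theta$. Repeat the cycle $k$ times on $[0,\tau-\tau/k]$. Make the motions so fast that their total duration, and the integrals over them of the norms of $M$, $\Psi$, and $\Psi\cdot Q$, are at most $1/k$. In the remaining time $\tau/k$, execute one fixed maneuver, rescaled, whose $\gamma$ approximates $e^{sv^\wedge}$ well enough for the first two inequalities to hold.

Suppose the third inequality fails for every $k$, for some $\theta_k$, $w_k$, and initial velocity. Then $\sigma_k>0$. By \eqref{eq:tog}, $\zeta=\eta/\sigma_k$ and $Z=(h-\1)/\sigma_k$ satisfy
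\begin{align*}
\dot\zeta&=\sigma_k(\Psi\cdot Q)(\zeta)+\Psi w_k/\sigma_k,\\
\dot Z&=(\1+\sigma_kZ)(M\zeta)^\wedge,\qquad Z(0)=0.
\end{align*}
Pass to a subsequence on which $\theta_k\to\theta$, $\sigma_k\to s$, and $\zeta(0)$ converges. Up to errors tending to zero in $L^1$, each of $M$, $\Psi$, and $\Psi\cdot Q$ is the step function that takes its value at $\ell_j(\theta)$ during the $j$th rests. The indicator function of those rests converges weakly to $p_j$. Hence $M\to0$ and $\Psi\cdot Q\to\bar q$ weakly in $L^1$, and on a further subsequence $\Psi w_k/\sigma_k$ has a weak limit $f$. The limit system $\dot\zeta=s\bar q(\zeta)+f$, $\dot Z=0$ has a global solution. Lemma \ref{lem:weak} gives $Z\to0$ uniformly, so $\max_t|h|/\sigma_k\to0$. This is a contradiction.
\end{proof}

\begin{proposition}\label{prop:all}
Suppose Assumption \ref{as:comp} holds and $\rho$-echoes exist for all $\rho>0$. Then Problem \ref{p1} is solvable for every reference whose body velocity lies in $\fk$. For a known model, so is Problem \ref{p2}.
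\end{proposition}
\begin{proof}
Let $\rho=\epsilon/5$, and let $K\geq1$ bound $\|\Ad_a^{\pm1}\|$ for all $a$ within distance $\epsilon$ of the reference. Since $\fk$ is a subalgebra, we can choose $0=t_0<t_1<\cdots\to\infty$ such that $|g_d(t_k)^{-1}g_d(t)|\le\rho$ on $[t_k,t_{k+1}]$ and
\[
g_d(t_k)^{-1}g_d(t_{k+1})=e^{v_k^\wedge},\quad v_k\in\fk,\quad\|v_k\|\le\rho.
\]
We define $u$ inductively. Once it is fixed on $[0,t_k]$, \eqref{eq:energy} gives a bound $D_k\ge D$ for $\|\xi(t_k)\|$ over all admissible data. On the next interval write $g(t)=g(t_k)a_k(t)$. Proposition \ref{prop:step} and Lemma \ref{lem:real}, with $D_k$ in place of $D$, give an input \eqref{eq:u} for which
\[
|a_k(t)|\le3\rho,\qquad|a_k(t_{k+1})e^{-v_k^\wedge}|\le2^{-k-1}\rho/K^2.
\]
The pieces vanish near the $t_k$, so $u$ is smooth. The errors $b_k=g(t_k)g_d(t_k)^{-1}$ satisfy $b_0=\1$ and
\[
b_{k+1}=b_k\,g_d(t_k)\big(a_k(t_{k+1})e^{-v_k^\wedge}\big)g_d(t_k)^{-1}.
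\]
Thus $|b_k|\le\rho/K$ and $|g_d(t_k)^{-1}g(t_k)|\le\rho$. It follows that $|g_d(t)^{-1}g(t)|\le5\rho$ for all $t$.

For a known model, $a_k=h_k\gamma_k$ and $g_0(t)=g_0(t_k)\gamma_k(t)$ exactly. By \eqref{eq:energy} and \eqref{eq:virt}, $\|\xi(t_k)\|\le C_k\sigma$, where $C_k\geq1$ depends only on the earlier steps. We can therefore also require $|h_k|\le2^{-k-1}\epsilon\sigma/K^2$. On the $k$th interval, $gg_0^{-1}$ is its value at $t_k$ multiplied by $g_0(t_k)h_kg_0(t_k)^{-1}$. Summation gives $|gg_0^{-1}|\le\epsilon\sigma/K$, and hence $|g_0^{-1}g|\le\epsilon\sigma$.
\end{proof}

\subsection{An Exact Criterion for Known Models}
Fix $\theta$. Then $\fL=\{(v^\wedge,-T_v+Y):v\in\R^n,\,Y\in\fh\}$, and $\cG$ is the corresponding connected Lie group. Let $H$ be the connected matrix group with Lie algebra $\fh$. Then $\{\1\}\times H$ is normal in $\cG$, and
\begin{equation}\label{eq:HG}
(\{\1\}\times H)\,\cG_\rho=\cG_\rho.
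\end{equation}
The group $\cG$ acts on matrices by $(\gamma,\Psi)X=\Ad_\gamma X\Psi^{-1}$. The operators $\cD_v$ generate this action, and $M(\ell)=\ell\1$. Put $\cW=\spn M(\cG)$. For $Y\in\fh$ and $\ell=(\gamma,\Psi)$ we have $\ell Y=M(\ell)\,\Psi Y\Psi^{-1}$, and $\Psi$ normalizes $\fh$. Therefore
\begin{equation}\label{eq:MW}
\cM=\spn\{XY:X\in\cW,\ Y\in\fh\}\subset\cW.
\end{equation}

Choose a maximal flag of $\ft$-invariant subspaces of $\R^n$. For consecutive members $J'\subset J$, call $U=J/J'$ a \emph{factor}, and identify it with the $\bI$-orthogonal complement of $J'$ in $J$. Let $q_U$, $\ft_U$, and $\fh_U$ be induced on $U$ by $Q$, $\ft$, and $\fh$. Conservation of energy leaves only two possibilities.

\begin{lemma}\label{lem:struct}
(a) If $q_U=0$, then $\ft_U\subset\fso(U)$. (b) If $q_U\ne0$, then $\dim U\ge2$ and
\[
\fs\subset\fh_U\subset\ft_U\subset\fs\oplus\R\1,
\]
where $\fs=\fsl(U)$, or $\fs=\fsp(U)$ for some symplectic form.
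\end{lemma}
\begin{proof}
See Appendix \ref{app:struct}.
\end{proof}

\begin{lemma}\label{lem:rot}
For $k\ge2$ there is a finitely supported distribution on $\SO(k)$ with $\avg O=\avg O^{-1}=0$ and $\avg(O\cdot q)=0$ for every quadratic map $q\colon\R^k\to\R^k$.
\end{lemma}
\begin{proof}
The Haar mean of $O$ is zero, and the Haar mean $\hat q$ of $O\cdot q$ is equivariant. If $O$ is a half-turn in a plane containing $x$ and $\hat q(x)$, then $\hat q(x)=\hat q(Ox)=O\hat q(x)=-\hat q(x)$. Carath\'eodory's theorem replaces the Haar measure by a finitely supported one.
\end{proof}

A convex cone is \emph{pointed} if it contains no line.

\begin{lemma}\label{lem:cone}
Every nonzero, closed, pointed, $H$-invariant convex cone in the dual space $\cW^*$ contains a nonzero vector fixed by $H$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:cone}.
\end{proof}

\begin{thm}\label{thm:known}
Consider \eqref{eq:sys} with a known model on a connected matrix Lie group. If $\1\in\cM$, then Problem \ref{p2} is solvable for every reference. If $\1\notin\cM$, then for $g_d\equiv\1$, every $D>0$, and all sufficiently small $\epsilon$, it has no solution.
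\end{thm}
\begin{proof}
We (i) average $M$ to zero, (ii) make the averaged quadratic term triangular, and (iii) prove necessity.

\textbf{Step (i)} Let $\1\in\cM$, so that $\cM=\cW$, and fix $\rho>0$. The set $\cG_\rho$ is a neighborhood of the identity in $\cG$, so $M(\cG_\rho)$ spans $\cW$ by analyticity. Hence the closed convex cone
\[
C=\{\Lambda\in\cW^*:\Lambda\ge0\text{ on }M(\cG_\rho)\}
\]
is pointed. It is $H$-invariant by \eqref{eq:HG}. An $H$-fixed functional vanishes on $\cM$ by \eqref{eq:MW}, and is therefore zero. Lemma \ref{lem:cone} gives $C=\{0\}$. By the separation theorem, $0$ lies in the convex hull of $M(\cG_\rho)$. Thus there is a finitely valued random element $\ell_0\in\cG_\rho$ with $\avg M(\ell_0)=0$.

\textbf{Step (ii)} For each factor $U$ with $q_U\neq0$, choose a finitely valued random $\Psi_U\in H$ whose mean action annihilates all quadratic maps on $U$. This is possible by Lemma \ref{lem:struct}(b): use Lemma \ref{lem:rot} for $\fsl(U)$, and $\pm\1$ with equal weights for $\fsp(U)$. Take the $\Psi_U$ and $\ell_0$ independent, let $\Psi'$ be the product of the $\Psi_U$ in any order, and put $\ell=(\1,\Psi')\ell_0\in\cG_\rho$. Then
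\[
\avg M(\ell)=\avg M(\ell_0)\,\avg(\Psi'^{-1})=0.
\]
The second components of elements of $\cG$ preserve the flag. Hence $\nabla\bar q$ preserves it, and passing to a factor commutes with the action on quadratic maps. On each factor, either $q_U=0$, or one of the successive means annihilates the induced map. So $\bar q$ is triangular, and the law of $\ell$ is a $\rho$-echo. Proposition \ref{prop:all} proves the first assertion.

\textbf{Step (iii)} Let $\1\notin\cM$, and suppose $u$ solves Problem \ref{p2} for $g_d\equiv\1$. Let $(g_0,\xi_0)$ be the response for $\sigma=0$. Equations \eqref{eq:lift}, \eqref{eq:virt}, and \eqref{eq:tog} hold with $\xi_0$ in place of $\bB y$, $\gamma=g_0$, and $\delta=\xi-\xi_0$. For $w=0$, the derivative of $h(1)$ with respect to $\xi(0)$ at $\xi(0)=0$ is therefore $A=\int_0^1M\,dt$. The gain bound implies $\|A\|\le2\epsilon$ when $\epsilon$ is small.

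By \eqref{eq:MW}, $\fh$ acts trivially on $\cW/\cM$. On this quotient, $v\mapsto\cD_v$ is thus a representation of $\fg$, which integrates to the universal cover of $G$. As long as $g_0$ stays in a small ball about $\1$, the class of $M(t)$ is consequently a fixed continuous function of $g_0(t)$. Its value at $g_0=\1$ is the nonzero class of $\1$. Since $|g_0|\le\epsilon$, the class of $A$ tends to that of $\1$ as $\epsilon\to0$, uniformly in $u$. This contradicts $\|A\|\le2\epsilon$ for small $\epsilon$.
\end{proof}

\begin{corollary}\label{cor:simple}
Let $\fg$ be simple, and suppose no $\ad_x$ with $x\ne0$ is skew with respect to $\bI$. Then Problem \ref{p2} is solvable for every reference. The hypothesis holds whenever the Killing form has distinct eigenvalues relative to $\bI$, hence for almost every $\bI$.
\end{corollary}
\begin{proof}
Suppose $\1\notin\cM$. Then $\cW^*$ has a nonzero $H$-fixed vector. As $\cW^*$ is a quotient of $n$ copies of the $H$-module $\R^n$, some factor $U=J/J'$ has a trivial $H$-subquotient. By Lemma \ref{lem:struct}, $q_U=0$ and $H$ acts orthogonally on $U$, so it fixes a nonzero vector. The fixed subspace is $\ft$-invariant, so $\fh_U=0$. Thus $v\mapsto-T_v|_U$ is a representation of $\fg$. It vanishes on $J$, hence everywhere by simplicity.

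If $z$ is the component of $\xi$ orthogonal to $J$, it follows that $Q(\xi)-Q(z)\in J'$. For $x\in U$, differentiating \eqref{eq:energy} then gives
\[
\langle\xi,\ad_\xi x\rangle=\langle Q(z),x\rangle=-\langle T_zx,z\rangle=0.
\]
So $\ad_x$ is skew, a contradiction. Finally, a skew $\ad_x$ commutes with the $\bI$-self-adjoint operator representing the Killing form. If that operator has simple spectrum, $\ad_x$ is also self-adjoint, and $x=0$.
\end{proof}

\subsection{Unknown Inertia and Faults}
Different values of $\theta$ may have isomorphic holonomy, so they cannot always be addressed independently. The next lemma supplies enough cut-off functions.

\begin{lemma}\label{lem:mult}
Let $\fs$ be a real Lie algebra of dimension $d$ with simple complexification, and let $\mathfrak a$ be a Lie algebra of dimension less than $d$. Let $\fA$ be a closed Lie algebra of continuous maps $X\colon\Theta\to\mathfrak a\oplus\fs$ whose components $X^\fs(\theta)$ fill $\fs$ at every $\theta$. Define the closed algebra
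\[
\cZ=\{f\in\mathcal C^0(\Theta):(0,fX^\fs)\in\fA\text{ for all }X\in\fA\}.
\]
If $X_1,\ldots,X_d\in\fA$ and the $X_i^\fs(\theta_0)$ form a basis, then there are $\Delta,f_{ij}^k\in\cZ$ with $\Delta(\theta_0)\ne0$ such that, wherever $\Delta\ne0$, the $X_i^\fs$ form a basis with structure constants $f_{ij}^k/\Delta$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:mult}.
\end{proof}

\begin{thm}\label{thm:family}
Let $n\ge2$, let $\Theta$ satisfy Assumption \ref{as:comp}, and suppose $\ft\supset\fsl(n,\R)$ for every $\theta\in\Theta$. Then Problem \ref{p1} is solvable for every reference whose body velocity lies in $\fk$, and in particular for every constant reference.
\end{thm}
\begin{proof}
Let $\fA$ consist of the elements of $\fL$ with traceless second component. It contains $[\fL,\fL]$, and $n<n^2-1$. So Lemma \ref{lem:mult} applies with $\mathfrak a=\fg$ and $\fs=\fsl(n,\R)$. Fix $\theta_0$, take $X_i,\Delta,f^k_{ij}$ as there, and fix a basis $S_1,\ldots,S_d$ of $\fs$.

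Where $\Delta\neq0$, the array $f/\Delta$ lies in the $\mathrm{GL}(d,\R)$-orbit of the structure constants of the $S_k$. Orbits of real algebraic actions are embedded submanifolds, so the orbit map has continuous local sections. Hence, for $f/\Delta$ near its value at $\theta_0$, there is a matrix $P$, continuous in $f/\Delta$, such that
\[
\alpha_\theta\colon S_k\mapsto\sum\nolimits_iP_{ik}X_i^\fs(\theta)
\]
is an automorphism of $\fs$. Let $\chi$ be a continuous function of $(\Delta,f)$ with sufficiently small support, equal to one near $(\Delta,f)(\theta_0)$. Each $\chi P_{ik}$ is a continuous function of finitely many elements of $\cZ$ that vanishes at the origin. It belongs to $\cZ$ by the Weierstrass theorem. Thus $(0,\chi\,\alpha(Y))\in\fL$ for all $Y\in\fs$.

Every automorphism of $\fsl(n,\R)$ has the form $Y\mapsto CYC^{-1}$ or $Y\mapsto-CY^TC^{-1}$, and on $\fso(n)$ both are conjugations. Take a finitely valued random $Y\in\fso(n)$ such that $e^Y$ has the distribution of Lemma \ref{lem:rot}, and put $\Psi=e^{\chi\alpha(Y)}$. For $\theta$ near $\theta_0$ we have $\Psi=C_\theta e^YC_\theta^{-1}$. There, $\avg\Psi^{-1}=0$ and $\avg(\Psi\cdot q)=0$ for all quadratic $q$.

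Cover $\Theta$ by finitely many such neighborhoods, and let $\Psi'$ be the product of the corresponding random elements, taken independent. At each $\theta$, one of the successive means is the zero operator. Hence $(\1,\Psi')$ has $\avg M=0$ and $\bar q=0$ on all of $\Theta$. It lies in $\cG_\rho$ for every $\rho$, and Proposition \ref{prop:all} applies.
\end{proof}

Some cancellation of the kind in Assumption \ref{as:comp} is necessary.

\begin{thm}\label{thm:no}
Suppose that an identity $\sum_jQ(\bB z_j)+\bB c=0$ on $\Theta$, with finitely many constant vectors $z_j$ and $c$, forces all $z_j=0$. Then for $g_d\equiv\1$, every $D>0$, and all sufficiently small $\epsilon$, Problem \ref{p1} has no solution.
\end{thm}
\begin{proof}
The functions $\theta\mapsto Q(\bB z)$ and $\theta\mapsto\bB c$ span a finite-dimensional space, so the hypothesis already holds on a finite subset of $\Theta$. Stack the velocities of these models, with $w=0$, as $\dot x=\mathbf Q(x)+\mathbf Bu$. The convex hull of $\{\mathbf Q(\mathbf Bz):\|z\|=1\}$ is compact and misses the range of $\mathbf B$. So there is a unit vector $l$, orthogonal to that range, with $l^T\mathbf Q(\mathbf Bz)>0$ for $z\ne0$. Let $x_\perp$ be the component of $x$ orthogonal to the range, and let $\lambda=l^Tx\le\|x_\perp\|$. For some $0<a\le1\le C$ and every input,
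\begin{equation}\label{eq:ratchet}
\dot\lambda\ge a\|x\|^2-C\|x_\perp\|^2,\qquad\|\dot x_\perp\|\le C\|x\|^2.
\end{equation}
Put $K=C/a$ and $\kappa=1/(32CK)$, and take $x(0)=Dl$.

Call $t_0$ \emph{good} if $r\coloneqq\|x_\perp(t_0)\|>0$ and $\lambda(t_0)\ge r/(4K)$. The time $0$ is good. After a good time, as long as $\|x_\perp\|\le2r$ and $t\le t_0+\kappa/r$, \eqref{eq:ratchet} gives
\begin{equation}\label{eq:good}
2r\ge\lambda(t)\ge\frac r{8K}+a\int_{t_0}^t\|x\|^2.
\end{equation}
If $\|x_\perp\|$ reaches $2r$ in this interval, then $\int\|x\|^2\ge r/C$ at that time. So $\lambda\ge r/K$, and that time is good again. Successive doublings all take place in $[0,2\kappa/D]$, where $x$ is bounded, so there are finitely many. Hence \eqref{eq:good} holds on a full interval $[t_0,t_1]$ of length $\kappa/r$. On it,
\[
\Big\|\int x\Big\|\ge\int\lambda\ge\frac\kappa{8K},\qquad\int\|x\|\le\sqrt{2\kappa/a}.
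\]
But each model satisfies $\int\xi^\wedge=g(t_1)-g(t_0)-\int(g-\1)\xi^\wedge$. If $|g|\le\epsilon$ for all of them, then $\|\int x\|=O(\epsilon)$ with a constant independent of $u$. This is a contradiction for small $\epsilon$.
\end{proof}

\begin{remark}
The input in Theorem \ref{thm:family} can be broadcast to any number of agents with different models in $\Theta$ and different disturbances. By left invariance, agent $i$ stays within $\epsilon$ of $g_i(0)g_d(0)^{-1}g_d(t)$.
\end{remark}

\begin{remark}
The bound on $w$ must hold at the large velocities used by the maneuvers. Gravitational torques and other bounded forces are covered, but viscous forces that grow with $\xi$ are not.
\end{remark}

\section{Sensorless Control of Unknown Rigid Bodies: A Case Study}\label{sec:case}
\subsection{Attitude Tracking on $\SO(3)$}
Here $Q(\xi)=\bI^{-1}(\bI\xi\times\xi)$. An inertia is \emph{asymmetric} if its three eigenvalues are distinct.

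\begin{lemma}\label{lem:kin}
If $G=\SO(3)$ and $\bB$ is symmetric positive-definite for every $\theta\in\Theta$, then $\fk=\R^3$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:mult} on the compact set of matrices $\bB$, with $\mathfrak a=0$, $\fs=\fso(3)$, $X_i=(\bB e_i)^\wedge$, and $\fA$ generated by the $X_i$. The algebra $\cZ$ has no common zero. If it does not separate $\bB$ from $\bB'$, the two bases have equal structure constants. Then $\bB'=O\bB$ for a rotation $O$, and uniqueness of the polar decomposition gives $\bB'=\bB$. By the Stone-Weierstrass theorem, $\cZ$ contains the entries of $\bB^{-1}$. Hence $e_k^\wedge=\sum_i(\bB^{-1})_{ik}X_i\in\fA$.
\end{proof}

\begin{thm}\label{thm:so3}
Let $G=\SO(3)$.
\begin{enumerate}
\item For a known model, each of Problems \ref{p1} and \ref{p2} is solvable for every reference if and only if $\bI$ is not a multiple of $\1$.
\item Let $\Theta=\mathcal I\times\mathcal E$, where $\mathcal I$ is a compact set of asymmetric inertias and $\mathcal E$ is a compact set of fault matrices. Problem \ref{p1} is solvable for every reference if all $\bI\in\mathcal I$ are diagonal, or if all $\bE\in\mathcal E$ are proportional.
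\item If, in 2), $\mathcal I$ has nonempty interior among symmetric matrices, then proportionality is also necessary.
\end{enumerate}
\end{thm}
\begin{proof}
In principal axes, $Q_1=a_1\xi_2\xi_3$ with $a_1=(I_2-I_3)/I_1$, and $T_1\coloneqq T_{e_1}=a_2e_{23}+a_3e_{32}$. The other formulas follow cyclically.

1) The asymmetric case is covered by Corollary \ref{cor:simple}. If $I_1=I_2\ne I_3$, then $a_3=0$ and $a_1=-a_2=a\ne0$. We find that $R(e_1,e_2)=T_3$ and $[T_2,T_3]=a^2e_{23}$ lie in $\fh$. So $\cM$ contains $\cD_{e_1}e_{23}=e_{33}$, and by \eqref{eq:MW} it contains $T_3^2=-a^2(e_{11}+e_{22})$. Thus $\1\in\cM$. If $\bI$ is spherical, then $Q=0$. For $w=0$ and $\xi(0)=x\ne0$, the error $h=gg_0^{-1}$ obeys $\dot h=h(\Ad_{g_0}x)^\wedge$. If $|g|,|g_0|\le\epsilon$ for all time, then $\dot h=x^\wedge+O(\epsilon\|x\|)$ for all time. This is impossible for small $\epsilon$.

2) All $a_i$ are nonzero. The matrices $T_3=a_1e_{12}+a_2e_{21}$ and $[T_1,T_2]=a_3(a_2e_{21}-a_1e_{12})$ span $e_{12}$ and $e_{21}$. Cyclically, $\ft=\fsl(3,\R)$. If all $\bI$ are diagonal, then $Q(\bB e_i)=0$ and Assumption \ref{as:comp} is trivial. If all $\bE$ are proportional, a fixed rescaling of the inputs gives $\bE=\beta\1$, with $\beta>0$ unknown. Since $\bI^{-1}$ is symmetric,
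\[
\sum\nolimits_jQ(\bB e_j)=\beta^2\bI^{-1}\sum\nolimits_je_j\times\bI^{-1}e_j=0.
\]
So Assumption \ref{as:comp} holds with $c_i=0$, taking the other two basis vectors as the $z_{ij}$. In both cases $\bB$ is symmetric positive-definite, and Lemma \ref{lem:kin} and Theorem \ref{thm:family} apply.

3) Suppose $\sum_jQ(\bB z_j)+\bB c=0$ on $\Theta$ and $S=\sum_jz_jz_j^T\ne0$. For each $\bE$, the affine function $A\mapsto\sum_j\bE z_j\times A\bE z_j+\bE c$ vanishes on an open set of symmetric matrices, so its linear part vanishes. This says that $\bE S\bE$ commutes with every symmetric $A$. Hence $S$ is a positive multiple of $\bE^{-2}$ for every $\bE\in\mathcal E$, and the fault matrices are proportional. If they are not, Theorem \ref{thm:no} applies.
\end{proof}

Thus unknown principal axes and unknown unequal actuator losses can each be tolerated without sensors, but together they make measurement necessary.

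\subsection{Pose Tracking on $\SE(3)$}
Let $\xi=(\omega,v)$ and $\bI=\diag(I_1,I_2,I_3,m_1,m_2,m_3)$. This is Kirchhoff's model of an ellipsoid in an ideal fluid, in which the $m_i$ include the added masses.

\begin{thm}\label{thm:se3}
Let $G=\SE(3)$, and suppose every $\theta\in\Theta$ has a diagonal inertia with pairwise distinct $m_1,m_2,m_3$. Then Problem \ref{p1} is solvable for every reference with constant position. If one of the three ratios $\bE_{3+i,3+i}/m_i$ is constant on $\Theta$, it is solvable for every reference. For a diagonal inertia with $m_1=m_2=m_3$, it is solvable for no reference, even when the model is known.
\end{thm}
\begin{proof}
Assumption \ref{as:comp} holds because $Q(\bB e_i)=0$, and Appendix \ref{app:se3} shows that $\ft=\fsl(6,\R)$. Lemma \ref{lem:kin}, applied to the three torques, gives $\fso(3)\subset\fk$. If one of the ratios is constant, $\fk$ also contains a translation, and hence all of $\fg$. Theorem \ref{thm:family} gives the first two assertions. For equal masses the attitude dynamics does not involve $v$. With $w=0$, changing $v(0)$ adds a uniform translation to the motion, whatever the input.
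\end{proof}

\section{Conclusions}\label{sec:con}
For fully actuated Euler-Poincar\'e systems with constant parameters, a known initial configuration, and unlimited inputs, gyroscopic holonomy can take the place of feedback. For a known model, the condition $\1\in\cM$ decides whether bounded disturbances can be almost decoupled in open loop while tracking. For asymmetric rigid bodies, the same mechanism tolerates an unknown inertia and the classes of actuator faults in Theorem \ref{thm:so3}.

Three questions remain open. We do not know whether $\1\in\cM$ is necessary for Problem \ref{p1} on every group, although it is on $\SO(3)$. For general families of models, there is a gap between Theorems \ref{thm:family} and \ref{thm:no}. Finally, we have not estimated the accuracy that is attainable with a given input bound, which would determine how long a real vehicle can operate through a sensor outage.

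\begin{thebibliography}{99}
\bibitem{source} R. Chhabra and F. Abdollahi, ``Geometric fault-tolerant neural network tracking control of unknown systems on matrix Lie groups,'' arXiv:2505.04725, 2025.
\bibitem{bm} F. Bullo and R. M. Murray, ``Tracking for fully actuated mechanical systems: A geometric framework,'' \emph{Automatica}, vol. 35, 1999.
\bibitem{bl} F. Bullo and A. D. Lewis, \emph{Geometric Control of Mechanical Systems}. Springer, 2005.
\bibitem{funnel} T. Berger, A. Ilchmann, and E. P. Ryan, ``Funnel control of nonlinear systems,'' \emph{Math. Control Signals Syst.}, vol. 33, 2021.
\bibitem{willems} J. C. Willems, ``Almost invariant subspaces: An approach to high gain feedback design, Part I,'' \emph{IEEE Trans. Autom. Control}, vol. 26, 1981.
\bibitem{marino} R. Marino, W. Respondek, and A. J. van der Schaft, ``Almost disturbance decoupling for single-input single-output nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 34, 1989.
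\bibitem{bbm} R. Bellman, J. Bentsman, and S. M. Meerkov, ``On vibrational stabilizability of nonlinear systems,'' \emph{J. Optim. Theory Appl.}, vol. 46, 1985.
\bibitem{mcb} S. Mart\'inez, J. Cort\'es, and F. Bullo, ``Analysis and design of oscillatory control systems,'' \emph{IEEE Trans. Autom. Control}, vol. 48, 2003.
\bibitem{blynch} F. Bullo and K. M. Lynch, ``Kinematic controllability for decoupled trajectory planning in underactuated mechanical systems,'' \emph{IEEE Trans. Robot. Autom.}, vol. 17, 2001.
\bibitem{bs1} M. Barbero-Li\~n\'an and M. Sigalotti, ``High-order sufficient conditions for configuration tracking of affine connection control systems,'' \emph{Syst. Control Lett.}, vol. 59, 2010.
\bibitem{bs2} M. Barbero-Li\~n\'an and M. Sigalotti, ``New high order sufficient conditions for configuration tracking,'' arXiv:1501.04026, 2015.
\bibitem{rt} M. Rissel and M. Tucsnak, ``Approximate tracking controllability of systems with quadratic nonlinearities,'' arXiv:2511.12634, 2025.
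\bibitem{hahn} E. L. Hahn, ``Spin echoes,'' \emph{Phys. Rev.}, vol. 80, 1950.
\bibitem{vkl} L. Viola, E. Knill, and S. Lloyd, ``Dynamical decoupling of open quantum systems,'' \emph{Phys. Rev. Lett.}, vol. 82, 1999.
\bibitem{lk} J.-S. Li and N. Khaneja, ``Ensemble control of Bloch equations,'' \emph{IEEE Trans. Autom. Control}, vol. 54, 2009.
\bibitem{bcr} K. Beauchard, J.-M. Coron, and P. Rouchon, ``Controllability issues for continuous-spectrum systems and ensemble controllability of Bloch equations,'' \emph{Commun. Math. Phys.}, vol. 296, 2010.
\bibitem{abs} A. Agrachev, Yu. Baryshnikov, and A. Sarychev, ``Ensemble controllability by Lie algebraic methods,'' \emph{ESAIM Control Optim. Calc. Var.}, vol. 22, 2016.
\bibitem{cartan} \'E. Cartan, ``Les groupes de transformations continus, infinis, simples,'' \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, vol. 26, 1909.
\bibitem{kn} S. Kobayashi and T. Nagano, ``On filtered Lie algebras and geometric structures III,'' \emph{J. Math. Mech.}, vol. 14, 1965.
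\bibitem{formanek} E. Formanek, ``Central polynomials for matrix rings,'' \emph{J. Algebra}, vol. 23, 1972.
\bibitem{razmyslov} Yu. P. Razmyslov, ``On a problem of Kaplansky,'' \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, vol. 37, 1973.
\end{thebibliography}

\appendices
\section{Proof of Lemmas \ref{lem:weak} \& \ref{lem:ext}}\label{app:std}
For Lemma \ref{lem:weak}, stop $x_k$ when its distance from $x$ first equals one. Weakly convergent sequences in $L^1$ are uniformly integrable, so the stopped curves are equicontinuous. Take a subsequence on which they and the stopping times converge. The limit satisfies the integral equation for $P$ up to the limiting time, and equals $x$ there by uniqueness. Hence no stopping occurs for large $k$, and $x_k\to x$ uniformly.

For Lemma \ref{lem:ext}, consider the set of $Y$ such that $s\mapsto e^{s\lambda Y}$, $s\in[0,1]$, is a uniform limit of lifts for every $\lambda\in\R$. It is closed, is invariant under scalars, and contains the generators of $\fL$. In a Banach algebra,
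\begin{align*}
(e^{Y/k}e^{Z/k})^j-e^{j(Y+Z)/k}&\to0,\\
(e^{Y/\sqrt k}e^{Z/\sqrt k}e^{-Y/\sqrt k}e^{-Z/\sqrt k})^j-e^{j[Y,Z]/k}&\to0,
\end{align*}
uniformly in $j\le k$ as $k\to\infty$. The set is therefore closed under sums and brackets, and contains $\fL$. Concatenation gives the first assertion. The same argument for the first components alone gives the second.

\section{Proof of Lemma \ref{lem:struct}}\label{app:struct}
Orthogonality refers to $\langle\cdot,\cdot\rangle$. Differentiating \eqref{eq:energy} gives $\langle T_vx,x\rangle=-\langle Q(x),v\rangle$. Since $Q(J)\subset J$, the operator induced by $T_v$ on $U$ is skew for $v\in J^\perp$. It is zero for $v\in J'$, and equals $\nabla q_U(v)$ for $v\in U$. This proves (a). Now let $q=q_U\ne0$. As $\langle q(x),x\rangle=0$, we have $k\coloneqq\dim U\ge2$.

\textbf{Step 1:} \emph{The complexification of $\ft_U$ is irreducible.} Otherwise, since $\ft_U$ is irreducible over $\R$, it commutes with a complex structure on $U$. The symmetric expression $\nabla q(x)y$ is then complex bilinear, so $q$ is holomorphic. Let $x(z)$ solve $x'=q(x)$ on a complex disc about $0$. For each $\alpha$, the curve $e^{i\alpha}x(te^{i\alpha})$ solves the real equation, so its norm is constant. Thus $x(z)$ is bounded independently of the disc. It extends to a bounded entire function, which is constant. This gives $q=0$, a contradiction.

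\textbf{Step 2:} \emph{There is a nonzero homogeneous cubic vector field whose Jacobian lies everywhere in $\ft_U$.} The vector fields with Jacobian in $\ft_U$ form a Lie algebra. Write $q(x)=xx$ for a commutative bilinear product, and put $x^2=xx$, $x^3=xx^2$, $x^4=xx^3$. For $v\in U$, this Lie algebra contains $q$ and $x\mapsto vx$. It therefore contains
\[
q_v(x)=vx^2-2x(vx)
\]
and the cubic field $\nabla q_v(x)x^2-2xq_v(x)$. If these cubic fields all vanish, setting $v=x$ gives $x^2x^2=x^4$.

Conservation of energy gives $\langle y,x^2\rangle+2\langle x,xy\rangle=0$. Substituting $(x,x^3)$ and $(x^2,x)$ for $(x,y)$ yields
\[
\langle x^2,x^3\rangle+2\langle x,x^4\rangle=0=\langle x,x^4\rangle+2\langle x^2,x^3\rangle.
\]
So $\langle x^2,x^3\rangle\equiv0$. Its derivative in the direction $x^2$ is $2\langle x^3,x^3\rangle+3\langle x^2,x^2x^2\rangle$, and the last term vanishes. Hence $x^3=0$. Taking $y=x^2$ now gives $x^2=0$, a contradiction.

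\textbf{Step 3:} We use the following theorem of Cartan \cite{cartan}, proved in \cite{kn}. If an irreducible complex linear Lie algebra has a nonzero second prolongation, that is, a cubic field as in Step 2, then it is $\fsl$ or $\fsp$ in the standard representation, possibly with the scalars added. It follows that $\fs=[\ft_U,\ft_U]$ is $\fsl(U)$ or $\fsp(U)$, and $\ft_U\subset\fs\oplus\R\1$. Since $\fs$ is simple, the ideal $\fh_U$ either contains $\fs$ or consists of scalars.

\textbf{Step 4:} Suppose $\fh_U$ consists of scalars. Then the traceless part $\pi(v)$ of $-T_v|_U$ defines a homomorphism of $\fg$ onto $\fs$, and $\fs=\pi(U)+\pi(J^\perp)$. The second summand lies in $\fs\cap\fso(U)$, which is the Lie algebra of a compact group. Its codimension is at least $(k+2)(k-1)/2$ in $\fsl(U)$, and at least $k(k+2)/4$ in $\fsp(U)$. Both numbers exceed $k$ unless $k=2$. So $k=2$, $\pi$ is injective on $U$, $\pi(J^\perp)=\fso(U)$, and $\fsl(U)=\pi(U)\oplus\fso(U)$.

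Hence $V\coloneqq(\ker\pi)^\perp=U\oplus\R z$ for a unit vector $z\in J^\perp$. Since $\ker\pi$ is an ideal of $\fg$, \eqref{eq:energy} shows that $Q$ preserves $V$, and is the Euler-Poincar\'e field of $\fg/\ker\pi\cong\fsl(2,\R)$ there. The divergence of an Euler-Poincar\'e field at $\xi$ is $\tr\ad_\xi$, which vanishes for $\fsl(2,\R)$. At $x\in U$, the divergence of $Q|_V$ is also $\tr\nabla q(x)+\langle T_xz,z\rangle$. The last term is zero because $T_xz=T_zx\in J$. So $q$ is divergence-free. But a planar quadratic field orthogonal to $x$ has the form $\langle a,x\rangle x^\perp$, where $x^\perp$ is $x$ turned by a right angle. Its divergence is $\langle a,x^\perp\rangle$. Thus $q=0$, a contradiction.

\section{Proof of Lemma \ref{lem:cone}}\label{app:cone}
The group $H$ acts on $\cW$ by $X\mapsto X\Psi^{-1}$, so $\cW^*$ is a quotient of $n$ copies of $\R^n$. By the Jordan-H\"older theorem, each irreducible $H$-subquotient $F$ of $\cW^*$ occurs in some factor $U$. Suppose $F$ is nontrivial. By Lemma \ref{lem:struct}, either $H$ acts orthogonally on $F$, or $F=U$ and the image of $H$ contains $\SO(U)$ or $-\1$. In each case, the closure of the image contains a compact group with no nonzero fixed vector. Averaging over a compact group sends a nonzero element of a closed pointed invariant cone to a nonzero fixed vector. So $F$ contains no such cone other than $\{0\}$.

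We now prove the lemma for cones $C$ in any quotient module of $\cW^*$, by induction on its dimension. Let $F$ be a minimal nonzero submodule. If $C\cap F\ne\{0\}$, then $F$ is trivial and we are done. Otherwise, the projection modulo $F$ is proper on $C$, so the image of $C$ is closed and nonzero. The image is pointed, since $c_1+c_2\in F$ with $c_1,c_2\in C$ forces $c_1=c_2=0$. By induction it contains a nonzero fixed vector. The preimage of this vector in $C$ is a nonempty compact convex set, which $H$ preserves and which does not contain $0$. Its centroid, taken in its affine hull, is fixed by $H$.

\section{Proof of Lemma \ref{lem:mult}}\label{app:mult}
By the theorem of Formanek and Razmyslov \cite{formanek,razmyslov}, there is a multilinear noncommutative polynomial $c$ whose values on real $d\times d$ matrices are scalar and not all zero. It vanishes on smaller matrices, as one sees by padding them with zeros.

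Let $\mathcal A$ be the unital associative algebra generated by the operators $[X,\cdot\,]$, $X\in\fA$. Its elements are block-diagonal matrix functions of $\theta$ that map $\fA$ into itself. By Burnside's theorem, their $\fs$-blocks at $\theta_0$ fill $\operatorname{End}(\fs)$. For $a_i\in\mathcal A$, the element $c(a_1,\ldots,a_s)\in\mathcal A$ has the blocks $0$ and $f\1$, so $f\in\cZ$. Choose the $a_i$ with $f(\theta_0)\ne0$.

For $b,b'\in\mathcal A$, define $\varphi_\theta\in\fs^*$ by the identity
\[
c(b\,\ad_Y\,b',a_2,\ldots,a_s)(\theta)=\varphi_\theta(Y)\1,\qquad Y\in\fs,
\]
in the $\fs$-block. Then $\varphi(X^\fs)\in\cZ$ for every $X\in\fA$. For $Y\ne0$, the products $b\,\ad_Y\,b'$ span $\operatorname{End}(\fs)$ at $\theta_0$. So the functionals $\varphi_{\theta_0}$ have no common kernel, and we can choose $\varphi^1,\ldots,\varphi^d$ that are independent at $\theta_0$. Put $\Delta=\det[\varphi^k(X_i^\fs)]\in\cZ$. Where $\Delta\ne0$, the $X_i^\fs$ form a basis. Cramer's rule expresses the coordinates of $[X_i,X_j]^\fs$ as determinants with entries in $\cZ$, divided by $\Delta$.

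\section{The Lie Algebra $\ft$ for Kirchhoff's Equations}\label{app:se3}
In the coordinates $\omega$ and $P_i=m_iv_i$, the field $Q$ reads
\[
\dot\omega_1=a_1\omega_2\omega_3+b_1P_2P_3,\qquad\dot P=P\times\omega,
\]
where $a_1=(I_2-I_3)/I_1$ and $b_1=(m_3^{-1}-m_2^{-1})/I_1\ne0$. All formulas here hold cyclically. Let $r_i,p_i$ be the coordinate vectors of $\omega_i,P_i$. The operators $T_{p_1}$ and $T_{r_1}$ annihilate $r_1$ and $p_1$, and
\begin{align*}
T_{p_1}&\colon(r_2,r_3,p_2,p_3)\mapsto(p_3,-p_2,b_3r_3,b_2r_2),\\
T_{r_1}&\colon(r_2,r_3,p_2,p_3)\mapsto(a_3r_3,a_2r_2,-p_3,p_2).
\end{align*}
The squares $T_{p_i}^2$ are diagonal, with kernels $N_i=\spn\{r_i,p_i\}$. So a $\ft$-invariant subspace is the sum of its intersections with the $N_i$. Since $T_{p_1}$ maps $N_2$ isomorphically onto $N_3$, a nonzero invariant subspace meets every $N_i$ nontrivially. On $N_2$ we have $T_{p_1}^2=\diag(b_2,-b_3)$. The equalities $b_2=-b_3$, $b_3=-b_1$, and $b_1=-b_2$ cannot all hold, so the subspace contains a coordinate vector. The $T_{p_i}$ link these vectors in the cycle $r_1,p_2,r_3,p_1,r_2,p_3$, so it contains all six. Thus $\ft$ is irreducible.

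All $T_v$ are traceless, so Lemma \ref{lem:struct} leaves $\ft=\fsl(6,\R)$ or a symplectic algebra. In the latter, $\tr(X(YZ+ZY))=0$ identically. However,
\[
s_1\coloneqq\tr\big(T_{r_1}(T_{p_2}T_{p_3}+T_{p_3}T_{p_2})\big)=-2b_1+a_3b_2-a_2b_3,
\]
and hence $\sum_ib_is_i=-2\sum_ib_i^2\ne0$. Therefore $\ft=\fsl(6,\R)$.

\end{document}
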